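# A 3.01-Approximation for the Minimum Latency Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *minimum latency problem* we must visit $n$ points of a metric space, starting from a given root, so that the sum of the arrival times is as small as possible. Goemans and Kleinberg approximated this problem within a factor of 21.55 by concatenating tours that visit more and more points. Refinements of their method led to the ratio 3.59 of Chaudhuri, Godfrey, Rao, and Talwar.

We give a deterministic polynomial-time 3.01-approximation algorithm for arbitrary finite metric spaces. We also show that an $(\alpha,\beta)$-TSP-approximator with $\beta\ge 10/7$ yields the ratio $1.8\,\alpha\beta$, where the reduction of Goemans and Kleinberg gives $3.59\lceil\alpha\rceil\beta$. Both results use a dynamic program that separates travel between regions from work within a region. The exponent of the running time is a very large constant.

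## 1 Introduction

An instance of the *minimum latency problem* (MLP) is a metric space $(V,d)$ on $n$ points, with rational distances, and a root $r\in V$. A solution is a walk that starts at $r$ and visits every point. The *latency* of a point is the distance traveled before its first visit, and the objective is the sum of the latencies. We write OPT for the optimum value.

The first constant ratio, 144, is due to Blum et al. [5]. Goemans and Kleinberg [10] reduced it to 21.55. Their method of concatenating tours loses a factor $\gamma\approx3.59$, the root of $\gamma\ln\gamma=\gamma+1$, on top of the loss in finding the tours. Archer, Levin, and Williamson [2] obtained $2\gamma$ by Lagrangian relaxation. Chaudhuri et al. [9] obtained $\gamma$ by comparing trees with paths. To our knowledge this is the best published ratio for general metrics. For weighted trees and the Euclidean plane, Sitters [14] gave approximation schemes.

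Our main result is a deterministic 3.01-approximation algorithm for general metrics (Theorem 9). On the way we essentially halve the loss in the reduction of [10], for subroutines whose length factor is at least $10/7$ (Corollary 4).

The obstacle we address is the cost of returning to the root. A doubled tree is a closed walk, so an algorithm that doubles trees gets the return trip for free. Once doubling is replaced by a cheaper parity correction, the return trip can consume the whole saving. We show how to avoid almost all of these trips.

### 1.1 Overview

The reduction of [10] is stated in terms of the following notion from [5]. We take $\alpha,\beta\ge1$ to be fixed rational numbers.

**Definition 1** *An $(\alpha,\beta)$-TSP-approximator is a polynomial-time algorithm that receives a rooted metric space and a bound $L$. It returns a closed walk through the root of length at most $\beta L$. This walk misses at most $\alpha$ times as many points as any closed walk through the root of length at most $L$.*

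In Section 2 we replace a portion of the optimum by a walk, called the *trunk*, together with closed walks inside disjoint *cells*. The trunk is found by dynamic programming, and its length is not multiplied by any approximation factor. Guessing the edges in lightly crossed cuts is an idea of Blum et al. [6]. Traub, Vygen, and Zenklusen [15] applied it recursively, and Li [12] extended their recursion to prize-collecting problems. We follow this line, choosing our cuts by means of Bourgain's embedding [7]. We also guess a skeleton of the optimum, as Arora and Karakostas [3] do for the $k$-MST.

In Section 3 we concatenate tours of the cells while advancing along the trunk. The random geometric sequence comes from [10], and the division into stages is modeled on [14].

In Section 4 we construct the tours of the cells from a time-indexed linear program, of the type used in [8, 13]. The rounding adapts Alimi's recent algorithm for the prize-collecting TSP [1]. We quote one of his lemmas and prove a variant of another. A fractionally visited point may be covered with probability smaller than its fractional value, and we limit this loss by weighting the time steps with a kernel. Kernels were used for min-sum covering problems by Bansal et al. [4]. The bibliography of [1] also lists a 2026 manuscript on orienteering via a Lagrangian-multiplier-preserving algorithm for the prize-collecting TSP. We have not seen it and do not use it.

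## 2 Trunks and Cells

For a walk, edge multiset, or edge vector $x$, we write $d(x)$ for its length. The set of edges with exactly one end in $S$ is $\delta(S)$. Fix $\varepsilon\in(0,1)$ and an integer $K$, and call $0,\dots,K$ *labels*.

**Definition 2** *A plan with counts $n_0,\dots,n_K$ consists of a walk from $r$, the trunk, and a partition of $V$ into cells. The trunk is divided into consecutive, possibly trivial, portions labeled $0,\dots,K$. Each cell $U$ has a hub $z\in U$, integer counts $n_i(U)\ge0$, and loads $\ell_i(U)\ge0$, where*
$$\sum_U n_i(U)=n_i,\qquad \sum_i n_i(U)\le|U|.$$
*Label $i$ is active in $U$ if $n_i(U)>0$. If $i$ is active, the hub must lie on portion $i$ of the trunk. Otherwise $\ell_i(U)=0$.*

We write $D_i$ for the length of portion $i$, and $\ell_i=D_i+\sum_U\ell_i(U)$.

A *fractional tour* on $U$ with hub $z$ is a pair $(x,y)$, with $x\ge0$ indexed by the edges within $U$ and $y\in[0,1]^U$, such that
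$$x(\delta(S))\ge2y_v\qquad(v\in S\subseteq U\setminus\{z\}).$$
We consider two kinds of *certificate* for the loads of a cell.

**(F)** For each $i$, a fractional tour $(x^i,y^i)$ with $d(x^i)=\ell_i(U)$ and $\sum_v y^i_v=n_i(U)$. These must satisfy $\sum_i y^i_v\le1$ for all $v$.

**(A)** For each $i$, a closed walk through the hub that has length at most $\beta\sum_{j\le i}\ell_j(U)$ and misses at most $\alpha\big(|U|-\sum_{j\le i}n_j(U)\big)$ points of $U$.

Everything in this section holds for either kind. For kind (A) we assume an $(\alpha,\beta)$-TSP-approximator. Let $w_0\ge\dots\ge w_K>0$ be given weights.

**Claim 1** *Given $U$, its hub $z$, and its counts, we can compute certified loads in polynomial time with the following property. If $Z_0,\dots,Z_K$ are closed walks in $U$ through $z$ that contain disjoint sets of $n_0(U),\dots,n_K(U)$ points respectively, then*
$$\sum_i w_i\ell_i(U)\le(1+\varepsilon)\sum_i w_i\,d(Z_i).$$

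*Proof.* For (F), minimizing the left side is a linear program with a minimum-cut separation routine. The walks $Z_i$ of the active labels give a feasible solution.

For (A), call the approximator with $L=0$, and with a geometric sequence of ratio $1+\varepsilon$ that starts at the smallest distance and passes $n$ times the largest. Let $\beta\Lambda_i$ be the length of the shortest returned walk that misses few enough points for label $i$. Then $\Lambda_i$ is nondecreasing, does not change at inactive labels, and is at most $(1+\varepsilon)\sum_{j\le i}d(Z_j)$. Put $\ell_i(U)=\Lambda_i-\Lambda_{i-1}$, with $\Lambda_{-1}=0$, and sum by parts. ∎

Suppose $n_0\ge1$ and $\sum_i n_i\le n$, and let $P$ be a simple path from $r$ on $\sum_i n_i$ points. Label its first $n_0$ points 0, the next $n_1$ points 1, and so on. Give each edge the label of its later end. Let $w(P)$ be the length of $P$ when edges of label $i$ are weighted by $w_i$.

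**Theorem 1** *For fixed $\varepsilon$, $K$, and $R$, and weights with $w_0\le Rw_K$, we can compute in polynomial time a certified plan with the given counts such that*
$$\sum_i w_i\ell_i\le(1+\varepsilon)^2\,w(P)$$
*for every such path $P$.*

The proof uses Bourgain's theorem [7] in the following form. There is a constant $C_0\ge1$ such that every metric space on $N\ge2$ points has a random nonempty subset $A$ with
$$E\,|d(s,A)-d(t,A)|\ge\frac{d(s,t)}{C_0\log_2N}\qquad\text{for all }s,t. \tag{1}$$

*Proof of Theorem 1.* A *piece* is a triple $(s,t,i)$ of two points and a label. A *task* consists of a nonempty set $U$, a list of pieces, and a count for each label. To solve a task we must give an $s$–$t$ walk of label $i$ for each piece, and partition $U$ into certified cells with the prescribed total counts. The hub of a cell must lie on some walk of label $i$ whenever $i$ is active in that cell. The cost is the weighted sum of the walk lengths and the loads. We allow three moves.

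(i) *Cut.* Replace $(s,t,i)$ by $(s,u,i)$ and $(v,t,i)$, and pay $w_i\,d(u,v)$ for the edge that joins the two walks.

(ii) *Split.* Partition $U$ into two nonempty sets, and divide the pieces and counts between them.

(iii) *Close.* Make $U$ a single cell, choose a hub $z$, and apply Claim 1. For each active label, route one of its pieces as $s,z,t$. Route every other piece directly. This move requires that the counts sum to at most $|U|$ and that every active label has a piece.

We admit only tasks with a bounded number of pieces, in which $U$ is a Boolean combination of a bounded number of balls. The bounds are constants determined below. There are then polynomially many tasks and moves. A split decreases $|U|$ and a cut increases the number of pieces, so dynamic programming finds the cheapest solution that the moves can build.

We start from $U=V$, with one piece for each label of positive count, the first beginning at $r$. We try all choices of endpoints and pay for the edges between consecutive pieces. The result is a plan. It remains to exhibit cheap moves.

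Call a task *faithful* if its pieces describe disjoint subpaths of $P$ inside $U$, each consisting of points with the piece's label, and its counts are the numbers of points on these subpaths. Its *length* is the total length of the subpaths. One of the initial tasks is faithful. Cutting an edge of a subpath preserves faithfulness and costs exactly what $P$ pays for that edge. A split that divides no subpath can also be made faithfully.

Put $\eta=\varepsilon/(36(K+1)R)$, and consider a faithful task of length $L$ with at most $k$ pieces. Cut its subpaths greedily into parts of length at most $\eta L/k$. This leaves at most $k'=k(1+1/\eta)$ parts. Let $X$ be the total length of the edges just cut, and let $D$ be the sum over the parts of the distance between their two ends. Note that $X+D\le L$.

*Finishing a task.* For each original subpath, form the polygon through the ends of its parts. These polygons have total length $X+D$. Each subpath is covered by the balls of radius $\eta L/k$ about the vertices of its polygon. Link two subpaths if a ball of one meets a ball of the other, and call the connected classes *groups*. Split $U$ into the regions covered by the groups and a remainder without pieces.

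The polygons of a group $G$ can be joined into a connected graph $H_G$ by $|G|-1$ edges of length at most $2\eta L/k$. Therefore
$$\sum_G d(H_G)\le X+D+2\eta L .$$
Close each region, with a hub on $H_G$. The remainder is closed at no cost.

In Claim 1, take $Z_i$ to be an Euler tour of the parts of label $i$, the edges joining their ends, and two copies of $H_G$. Its length exceeds that of the parts by at most $3d(H_G)$. Routing the pieces of label $i$ takes at most another $3d(H_G)$. So, apart from the factor $1+\varepsilon$ in Claim 1, we finish the task for what $P$ pays plus an overhead of at most
$$6(K+1)\,w_0\,(X+D+2\eta L). \tag{2}$$

*Shortening a task.* Suppose $X+D>\eta L$, and let $\zeta=\eta/(4C_0\log_2(2k'))$. We show how to reach faithful tasks of total length at most $(1-\zeta)L$ with no overhead. If $X\ge\eta L/2$, the cuts already made suffice. Otherwise $D>\eta L/2$. By (1) there is a set $A$ of at most $2k'$ ends of parts such that $\psi=d(\cdot,A)$ satisfies
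$$\sum_{\text{parts }(s,t,i)}|\psi(s)-\psi(t)|\ge2\zeta L .$$

Let $e(\theta)$ count the edges of parts that cross the set $\{\psi\le\theta\}$. Let $e'(\theta)$ count the parts whose ends are separated by this set. Then
$$e'\le\min(e,k'),\qquad \int e\le L,\qquad \int e'\ge2\zeta L .$$
Call $\theta$ *thin* if $e(\theta)\le k'/\zeta$. At all other levels $e'\le\zeta e$, so those levels contribute at most $\zeta L$ to $\int e'$. Hence the integral of $e$ over the thin levels is at least $\zeta L$. As $\psi$ is 1-Lipschitz, the edges that cross some thin level have total length at least $\zeta L$.

Go through the distinct thin level sets in increasing order. For each, cut the remaining edges that cross it and split off the points below it, omitting trivial splits. Every task that occurs has at most $k'(1+2/\zeta)$ pieces, because only edges crossing the current or the previous thin level create new ends in it. Its set has the form $U\cap\{\theta_1<\psi\le\theta_2\}$, which uses at most $4k'$ additional balls.

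*The rounds.* In each round we finish every task with $X+D\le\eta L$ and shorten all the others. The bounds on the number of pieces satisfy
$$k_0=K+1,\qquad k_{j+1}=O(k_j\log(2k_j)).$$
It follows that $\log k_j=O(j\log j)$. The value of $\zeta$ in round $j$ is thus $\Omega(1/(j\log j))$, and the sum of these values diverges. After a constant number of rounds the remaining tasks have total length at most $\eta\,d(P)$, and we finish them all. Only boundedly many pieces and balls have been used in any task.

By (2), the tasks finished during the rounds incur total overhead at most $18(K+1)w_0\eta\,d(P)$. The same bound holds for those finished at the end. The sum is at most $\varepsilon w_Kd(P)\le\varepsilon w(P)$. ∎

## 3 Concatenating Tours Along a Trunk

The total latency of a walk is the integral over time of the number of unvisited points. We call the contribution of a part of the walk its *waiting cost*.

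Our walk will consist of *stages*, each beginning and ending at $r$. A stage has a parameter $Q>0$. Put
$$m_i=Q(1+\varepsilon)^{-i},\qquad q=m_K,$$
and define the counts by $n_0+\dots+n_i=\max(1,n-\lfloor m_i\rfloor)$. Given a plan with these counts, let
$$t_i=\ell_1+\dots+\ell_i,\qquad m(t)=n-\sum_{i:\,t_i\le t}n_i .$$
In particular $t_0=0$; label 0 will be paid for separately. We have $m(t)\le m_{i-1}$ on $[t_{i-1},t_i)$, and $m(t)\le q$ for $t\ge t_K$.

Fix constants $\iota,\Gamma\ge1$ and a nonincreasing step function $a$ on $[0,\infty)$ that vanishes on $(1,\infty)$ and satisfies
$$a(1)\ge\tfrac{10}7,\qquad a(0)\le\tfrac97\,a(1). \tag{3}$$
We read $0/0$ as $0$, and $t/0$ as $\infty$ for $t>0$.

**Definition 3** *A menu for the plan provides, in polynomial time, a number $M_U(b)$ and a random closed walk $Z_U(b)$ through the hub, for each cell $U$ and each $b\ge0$. These must satisfy the following conditions.*

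*(i) The expected length of $Z_U(b)$ is at most $\sum_i a(t_i/b)\ell_i(U)$, and it misses at most $M_U(b)$ points of $U$ in expectation. It takes at most two explicitly given values, of which the longer misses no more points than the shorter.*

*(ii) $M_U$ is an explicitly given nonincreasing, right-continuous step function. If no active label has $t_i\le b$, then $M_U(b)\ge|U|$.*

*(iii) The sum $M=\sum_UM_U$ satisfies $M(\Gamma t_K)\le2\iota q$, and $\int_0^BM\le\iota\int_0^Bm$ for all $B\ge0$.*

Let $\rho=1.7961\,\iota\int a$.

**Lemma 2** *From a menu we can construct a random stage with the following property. Suppose that at most $7\iota Q$ points are unvisited in expectation when it starts, and that its random choices are independent of the past. Then at most $7\iota q$ points are unvisited in expectation when it ends, and its expected waiting cost is at most*
$$\rho\sum_{i=1}^Km_{i-1}\ell_i+C\Big(Q\ell_0+q\sum_{i=0}^K\ell_i\Big),$$
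*where $C$ depends only on $a$, $\iota$, and $\Gamma$.*

*Proof.* Let $c=7/2$, and for $h\ge2\iota q$ let $b(h)=\min\{b:M(b)\le h\}$. The stage is built as follows.

(i) Take $h_0\in[7\iota Q,7c\iota Q)$, to be chosen below, and set $h_j=h_0c^{-j}$. Let $J$ be the last index with $h_J\ge2\iota q$. Put $b_j=b(h_j)$ for $1\le j\le J$.

(ii) Let block $j$ own the labels with $b_{j-1}<t_i\le b_j$, where $b_0=-\infty$. Say that it *serves* a cell if it owns a label active in that cell.

(iii) If block $j$ serves $U$, let $j^+$ be the last block before $U$ is served again, or $J$ if it is not served again. Draw $Z_U(b_{j^+})$ independently of all other draws. Insert it at the hub into the part of the trunk owned by block $j$.

(iv) Traverse each block in the cheaper of two ways. The first follows its part of the trunk forward, with the insertions. The second runs along the bare trunk to the far end, comes back with the insertions reversed, and runs to the far end again.

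(v) After block $J$, return to $r$.

Let $N_j$ count the points that are not on the latest walk drawn for their cell in blocks $1,\dots,j$. Let $N_0$ be the given bound on the number of points unvisited at the start. Then $N_j$ bounds the number of unvisited points after block $j$. Conditions (i) and (ii) of Definition 3 give $E[N_j]\le M(b_j)\le h_j$ for $j\ge1$. Also $E[N_0]\le h_0$ and $h_J<7\iota q$.

Suppose block $j$ has trunk length $D^{(j)}$ and insertions of total length $S_j$. Its two traversals visit the same points and end at the same place. Their average length is $2D^{(j)}+S_j$. The average arrival time at any point of the block, measured from its start, is at most half of this. So the waiting cost of the block is at most
$$(2D^{(j)}+S_j)\,\frac{N_{j-1}+N_j}2. \tag{4}$$
The variable $S_j$ is independent of $N_{j-1}$. Its covariance with $N_j$ is nonpositive, by condition (i) and the independence of the draws. Writing $W_j=\frac{c+1}2h_j$, the expectation of (4) is therefore at most $(2D^{(j)}+E[S_j])W_j$.

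We next show that a unit of length with label $i$ costs, up to a small error, at most
$$\sum_{j=1}^JW_j\,a(t_i/b_j), \tag{5}$$
whether it belongs to a load or to the trunk.

First consider an active label $i$ of a cell served by block $j$. In that block a unit of its load costs at most $W_j\,a(t_i/b_{j^+})$. We charge this to the terms $j,\dots,j^+$ of (5). There is nothing to check if $j^+=j$ or $t_i>b_{j^+}$. Otherwise the definition of $j^+$ gives $t_i\le b_j$, and by (3) the first two of these terms already sum to at least
$$\tfrac97\,W_j\,a(1)\ge W_j\,a(0).$$
Different blocks serving the same cell charge disjoint sets of terms.

Next, a unit of trunk owned by block $j$ costs $2W_j$. For its label, (5) is at least
$$\tfrac{10}7\cdot\tfrac c{c-1}\,(W_j-W_{J+1})=2W_j-2W_{J+1}.$$
The error $2W_{J+1}$ is $O(q)$. The return in step (v) likewise costs $O(q)$ per unit of trunk.

Since $a$ is nonincreasing, $\sum_{i\ge1}a(t_i/b)\ell_i\le b\int a$. Moreover $\sum_jW_j=O(Q)$. Multiplying (5) by $\ell_i$ and summing, the expected waiting cost is at most
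$$\frac{c+1}2\Big(\int a\Big)\sum_{j=1}^Jh_jb(h_j)+O\Big(Q\ell_0+q\sum_i\ell_i\Big).$$

If $\log_ch_0$ is uniform over its range, then
$$E\sum_{j=1}^Jh_jb(h_j)\le\frac1{\ln c}\int_{2\iota q}^\infty b(h)\,dh\le\frac1{\ln c}\int_0^{\Gamma t_K}M\le\frac{\iota}{\ln c}\Big(\sum_{i=1}^Km_{i-1}\ell_i+\Gamma qt_K\Big).$$
We use the value of $h_0$ that minimizes the sum on the left. This sum is right-continuous, and nondecreasing between the points at which some $h_j$ equals $2\iota q$ or a value of $M$. So it suffices to try these points and $7\iota Q$. Finally, $(c+1)/(2\ln c)<1.7961$. ∎

**Theorem 3** *Suppose that, for one of the two kinds of certificate, every certified plan of a stage has a menu with the same fixed $a$, $\iota$, and $\Gamma$. Then for every fixed $\varepsilon'>0$ the MLP has a deterministic polynomial-time $(\rho+\varepsilon')$-approximation algorithm.*

*Proof.* Let $K=\lceil\varepsilon^{-2}\rceil$ and $\mu_s=n(1+\varepsilon)^{-s}$. Choose $s_0\in\{-K+1,\dots,0\}$, and run stages with $Q=\mu_{s_0},\mu_{s_0+K},\dots$ until $q\le\varepsilon$. In each stage apply Theorem 1 with
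$$w_0=(\rho+C)Q+Cq,\qquad w_i=\rho m_{i-1}+Cq\quad(i\ge1),$$
and then Lemma 2. The ratio $w_0/w_K$ is a constant. Each stage establishes the hypothesis of Lemma 2 for the next.

After the last stage, traverse a doubled minimum spanning tree. Its length is at most $2\,\mathrm{OPT}$, and $O(\varepsilon)$ points remain in expectation. Its expected waiting cost is thus $O(\varepsilon)\mathrm{OPT}$.

Let $T(\mu)$ be the latency of point number $\max(1,n-\lfloor\mu\rfloor)$ of an optimum path, so that $\int_0^\infty T=\mathrm{OPT}$. In each stage we compare with the corresponding prefix $P$ of this path. It satisfies
$$w(P)=\rho\sum_{i=1}^Km_{i-1}\big(T(m_i)-T(m_{i-1})\big)+(\rho+C)\,Q\,T(Q)+C\,q\,T(q).$$
An edge of label $i\ge1$ delays more than $m_i$ points of the optimum. So the first terms, summed over all stages, are at most $\rho(1+\varepsilon)\mathrm{OPT}$.

Since $T$ is nonincreasing, $\sum_s\mu_sT(\mu_s)\le(1+\varepsilon)\mathrm{OPT}/\varepsilon$. For one of the $K$ choices of $s_0$, the remaining terms therefore sum to $O(\varepsilon)\mathrm{OPT}$. We try every choice. The expected latency for the best one is at most $(\rho+O(\varepsilon))\mathrm{OPT}$.

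The quantity whose expectation we have bounded is the sum of the expressions (4) and the corresponding bounds for the returns and the final tree. Here $N_0$ is the last $N_J$ of the preceding stage, or $n$ in the first stage. This quantity is an explicit quadratic polynomial in polynomially many independent binary choices, so the method of conditional expectations applies. The directions in step (iv) are chosen afterwards. ∎

**Corollary 4** *An $(\alpha,\beta)$-TSP-approximator with $\beta\ge10/7$ yields a $1.8\,\alpha\beta$-approximation algorithm for the MLP.*

*Proof.* Use certificates of kind (A). Let $Z_U(b)$ be the walk of the last label with $t_i\le b$, and let
$$M_U(b)=\alpha\Big(|U|-\sum_{i:\,t_i\le b}n_i(U)\Big).$$
This is a menu with $a=\beta$ on $[0,1]$, $\iota=\alpha$, and $\Gamma=1$. ∎

## 4 General Metric Spaces

We now build menus from certificates of kind (F), which need no approximator. Let $(x,y)$ be a fractional tour on $U$ with hub $z$, and put
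$$h_v=\min(1,\,1.1\,y_v).$$
A *fractional $T$-join* is a vector $\xi\ge0$ with $\xi(\delta(S))\ge1$ whenever $|S\cap T|$ is odd.

The next lemma and its proof follow Alimi [1, Lemmas 2.1 and 5.1]. He corrects parity with $x/2$. We need $0.55x$, and so we give the argument in full.

**Lemma 5** *Given budgets $p_v\ge0$, we can compute in polynomial time a tree $B$ on a set $Y\ni z$ with the following property. Let $T$ be its set of odd-degree vertices. There is a vector $u\ge0$ such that $0.55x+u$ is a fractional $T$-join and*
$$d(B)+d(u)\le d(x)+2\sum_{v\in Y\setminus\{z\}}p_v(2-h_v-y_v)-2\sum_{v\notin Y}p_vy_v .$$

*Proof.* We run the growth procedure of Goemans and Williamson [11], starting from singletons. The component of $z$ always grows and pays nothing. Any other component grows as long as its members have budget left, and spends that budget at unit rate. A growing component adds charge at unit rate to every edge leaving it. When the charge of an edge reaches its length, the edge is recorded and its two components merge. The recorded edges eventually form a spanning tree.

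Call a component *dead* if it spends a positive time without growing. As long as some dead component has exactly one edge of the current tree leaving it, delete its remaining vertices. What is left is $B$.

For a component $S\not\ni z$, let $\lambda_S$ be the time during which it grows. Let $s_v\le p_v$ be the amount spent by $v$. A vertex $v\notin Y$ lies in a dead component disjoint from $Y$. So $s_v=p_v$, and $v$ pays only for components disjoint from $Y$. No edge is overcharged, and hence
$$d(x)\ge\sum_S\lambda_S\,x(\delta(S))\ge2\sum_vs_vy_v. \tag{6}$$

Fix $L\subseteq Y\setminus\{z\}$. Call the vertices of $Y\setminus L$ *anchors*, and call a component *low* if it meets $Y$ but has no anchor. Discard each recorded edge that merged two components which both contained anchors. Each tree of the remaining forest has exactly one anchor.

For each $v\in L\cap T$ take the path in this forest from $v$ to its anchor. It lies in $B$, since both its ends do. Let $I$ be the symmetric difference of these paths. Every vertex of $L$ then has even degree in $B+I$. We claim that
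$$d(B)+d(I)\le2\sum_{S:\,z\notin S,\ S\cap Y\ne\emptyset}\lambda_S+2\sum_{S\text{ low}}\lambda_S. \tag{7}$$

The left side is the integral over time of the total degree of the growing components in $B+I$. Consider a time between events. The edges of $B$ form a tree on the current components that meet $Y$. So the sum of all $B$-degrees is two for each such component other than that of $z$.

The edges of $I$ form a forest on the current components. Each tree of this forest has at most one component containing an anchor, since otherwise the last recorded edge on a path between two of them would have been discarded. So the sum of all $I$-degrees is at most two for each low component incident to $I$.

Now subtract the degrees of the components that are not growing. Each such component $S$ that meets $Y$ leaves a term $2-\deg_B(S)$, which is nonpositive because of the pruning. If $S$ is low and incident to $I$, it also leaves $2-\deg_I(S)$. This is positive only when $\deg_I(S)=1$. In that case $\deg_B(S)$ is odd, hence at least 3, and the two terms have nonpositive sum. Integrating over time proves (7).

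Take $L=\{v\in Y\setminus\{z\}:h_v<\theta\}$ with $\theta$ uniform in $(0,1]$, and let $u=E[I]$. Suppose $z\notin S$ and $|S\cap T|$ is odd, and let $h=\max_{v\in S}h_v$. If $\theta>h$, all vertices of $S$ have even degree in $B+I$, so $I$ crosses $S$. Thus $u(\delta(S))\ge1-h$. Since $0.55\,x(\delta(S))\ge h$, the vector $0.55x+u$ is a fractional $T$-join.

A component that meets $Y$ is paid for by vertices of $Y$. A component paid for by $v\in Y$ is low with probability at most $1-h_v$. So (7) gives
$$d(B)+d(u)\le2\sum_{v\in Y\setminus\{z\}}s_v(2-h_v).$$
Subtract (6), and use $s_v\le p_v$ and $2-h_v-y_v\ge0$. ∎

We quote the parity correction, specialized to equal penalties.

**Lemma 6 (Alimi [1, Lemma 2.2])** *Given $\pi\ge0$, a nonempty $Y\subseteq U$, and a set $T\subseteq Y$ of even size, one can compute in polynomial time an edge multiset $H$ with odd-degree set $T$, each of whose nontrivial components meets $Y$, with the following property. For every $h\in[0,1]^U$ and every fractional $T$-join $\xi$ satisfying $\xi(\delta(S))\ge h_v$ whenever $v\in S\subseteq U\setminus Y$,*
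$$d(H)+\pi\,\big|U\setminus(Y\cup V(H))\big|\le d(\xi)+\pi\sum_{v\notin Y}\Big(1-\frac{h_v}4\Big).$$

The two lemmas lead to the function
$$f(y)=\Big(1-\frac h4\Big)\Big(1-\frac y{2-h}\Big),\qquad\text{where } h=\min(1,1.1y).$$

**Lemma 7** *We can compute in polynomial time a random closed walk through $z$ of expected length at most $1.5501\,d(x)$ that misses at most $\sum_{v\in U}f(y_v)$ points in expectation. It takes at most two values, of which the longer misses no more points than the shorter.*

*Proof.* Put $\Lambda=1.55\,d(x)$ and $\nu=\sum_vf(y_v)$. Given $\pi\ge0$, apply Lemma 5 with
$$2p_v=\pi\,\frac{1-h_v/4}{2-h_v},$$
and then Lemma 6 with $\xi=0.55x+u$. When the two inequalities are added, $d(u)$ cancels. Every $v\ne z$ contributes exactly $\pi f(y_v)$ to the right side, whether or not it belongs to $Y$. So an Euler tour $Z$ of $B+H$ satisfies
$$d(Z)+\pi\,\mathrm{miss}(Z)\le\Lambda+\pi\nu, \tag{8}$$
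where $\mathrm{miss}(Z)$ is the number of points of $U$ that it misses.

As in [2], we now mix two Lagrangian solutions. If the trivial walk misses at most $\nu$ points, return it. This includes the case $d(x)=0$. Otherwise use the trivial walk for $\pi=0$. For $\pi=2\Lambda/(\lfloor\nu\rfloor+1-\nu)$, inequality (8) forces $\mathrm{miss}(Z)\le\nu$.

Bisection therefore gives walks $Z^-,Z^+$, for penalties differing by at most $10^{-4}d(x)/|U|$, with
$$\mathrm{miss}(Z^-)>\nu\ge\mathrm{miss}(Z^+).$$
Mix them so that exactly $\nu$ points are missed in expectation. By (8), the expected length is at most $\Lambda+10^{-4}d(x)$. If $Z^+$ is no longer than $Z^-$, use $Z^+$ alone. ∎

We next replace $f$ by a concave function. On $[0,10/11]$,
$$f(y)=\frac{1-1.05y}2+\frac{21}{22}-\frac5{11(1-0.55y)},$$
which is concave. On $[10/11,1]$ we have $f(y)=\frac34(1-y)$. Two lines lie above $f$ on all of $[0,1]$.

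- The first is $1.161(1-y)$. On $[0,10/11]$ this amounts to $0.161-0.47455y+0.3498y^2\ge0$, and the discriminant of this quadratic is negative.
- The second is the tangent at $2/3$. It has value $0.38684\ldots$ there and slope $-1.14826\ldots$, so it is still positive at 1.

Let $\varphi$ equal $f$ on $[0,2/3]$, the smaller of these two lines on $[2/3,1]$, and zero beyond 1. On $[0,1]$ the function $\varphi$ is concave and decreasing, $\varphi(0)=1$, and $f\le\varphi\le1.161(1-y)$. Furthermore,
$$\int_0^{2/3}f=\frac{13}{60}+\frac7{11}-\frac{100}{121}\ln\frac{30}{19}=0.47554\ldots$$
The integral of $\varphi$ over $[2/3,1]$ lies between $f(2/3)/6$ and $1.161/18$. Hence
$$1.08\le\iota_0\le1.0801,\qquad\text{where }\iota_0=2\int_0^1\varphi .$$

The pointwise bound on $\varphi$ would lose a factor of $1.161$. With a suitable kernel we lose only $\iota_0$.

**Lemma 8** *There is a nonincreasing, left-continuous, rational step function $\kappa$ on $[0,\infty)$ such that*

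- *$\kappa=1.081$ on some interval $[0,\sigma_0]$ with $\sigma_0>0$;*
- *$\kappa(1)\ge0.93$, and $\kappa$ vanishes on $(1,\infty)$;*
- *$\int\kappa\le1.0001$.*

*Moreover, for all $t_i\ge0$, all $y^i\ge0$ with $\sum_iy^i\le1$, and all $B\ge0$,*
$$\int_0^B\varphi\Big(\sum_i\kappa(t_i/b)\,y^i\Big)\,db\le\iota_0\int_0^B\Big(1-\sum_{i:\,t_i\le t}y^i\Big)\,dt. \tag{9}$$

*Proof.* Let $g$ be minus the right derivative of $\varphi$ on $[0,1)$, and let $g(1)=g(1^-)=1.161$. The function $g$ is positive and nondecreasing, and
$$\int_0^1g=1,\qquad\int_0^1s\,g(s)\,ds=\frac{\iota_0}2,\qquad\int_{(0,1)}s\,dg(s)=g(1)-1 .$$
Consider the equation
$$g(1)\,k(\sigma)=\iota_0+\int_{(\sigma,1)}s\,k(\sigma/s)\,dg(s)\qquad(0<\sigma\le1). \tag{10}$$
Its right side, divided by $g(1)$, maps the nonincreasing functions with values in $[\iota_0/g(1),\iota_0]$ to themselves. This map is a contraction in the supremum norm. So (10) has a solution $k$ in that class. Set $k(0)=\iota_0$, and $k=0$ beyond 1.

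We claim that for all $\tau\ge0$,
$$\int_0^1g(s)\,k(\tau/s)\,ds=\iota_0\max(0,1-\tau). \tag{11}$$
This is clear for $\tau=0$ and for $\tau\ge1$. For other $\tau$, substituting $\sigma=\tau/s$ shows that the left side divided by $\tau$ is
$$
\begin{aligned}
\int_\tau^1g(\tau/\sigma)\frac{k(\sigma)}{\sigma^2}\,d\sigma
&=g(1)\int_\tau^1\frac{k(\sigma)}{\sigma^2}\,d\sigma-\int_{(\tau,1)}\int_{\tau/s}^1\frac{k(\sigma)}{\sigma^2}\,d\sigma\,dg(s)\\
&=\int_\tau^1\frac1{\sigma^2}\Big(g(1)k(\sigma)-\int_{(\sigma,1)}s\,k(\sigma/s)\,dg(s)\Big)\,d\sigma .
\end{aligned}
$$
By (10) this equals $\iota_0(1/\tau-1)$, which proves (11). Integrating (11) over $\tau$ gives $(\iota_0/2)\int k=\iota_0/2$, so $\int k=1$.

Since $k$ is monotone and $k(1)\ge1.08/1.161>0.93$, a sufficiently fine step function $\kappa\ge k$ has the three listed properties. It is a fixed finite object, independent of the input.

To prove (9), let $F(b)=\sum_i\kappa(t_i/b)y^i$, which is nondecreasing. The left integrand vanishes once $F\ge1$, and the right integrand is nonnegative. So we may assume that $B>0$ and $F<1$ on $(0,B)$. By concavity,
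$$\varphi(F(Bs))\le\varphi(s)+g(s)\big(s-F(Bs)\big)\qquad(0<s<1).$$
Integrate over $s$, multiply by $B$, and use $\kappa\ge k$ and (11). This gives
$$\int_0^B\varphi(F(b))\,db\le\iota_0\Big(B-\sum_iy^i\max(0,B-t_i)\Big),$$
which is (9). ∎

**Theorem 9** *The minimum latency problem in general metric spaces has a deterministic polynomial-time 3.01-approximation algorithm.*

*Proof.* Take a plan with certificates of kind (F). For a cell $U$ and $b\ge0$, put
$$x=\sum_i\kappa(t_i/b)\,x^i,\qquad y_v=\min\Big(1,\sum_i\kappa(t_i/b)\,y^i_v\Big).$$
This is a fractional tour. Let $Z_U(b)$ be the walk given by Lemma 7, and let $M_U(b)=\sum_{v\in U}\varphi(y_v)$. We check that this is a menu with
$$a=1.5501\,\kappa,\qquad\iota=1.0801,\qquad\Gamma=1/\sigma_0 .$$

The inequalities (3) hold because $1.5501\cdot0.93>10/7$ and $1.081/0.93<9/7$. Condition (i) of Definition 3 follows from Lemma 7 and $f\le\varphi$. Condition (ii) follows from the shape of $\kappa$ and from $\varphi(0)=1$.

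Summing (9) over all points gives the integral inequality in condition (iii). At $b=\Gamma t_K$ every coefficient $\kappa(t_i/b)$ exceeds 1, and so
$$M(\Gamma t_K)\le1.161\sum_v\Big(1-\sum_iy^i_v\Big)\le1.161\,q\le2\iota q .$$

Theorem 3 now applies with
$$\rho\le1.7961\cdot1.0801\cdot1.5501\cdot1.0001<3.008,$$
and we take $\varepsilon'=0.002$. ∎

## 5 Conclusion

We have lowered the approximation ratio for minimum latency in general metrics from 3.59 to 3.01. We have also reduced the cost of passing from an $(\alpha,\beta)$-TSP-approximator to the MLP to $1.8\,\alpha\beta$, provided that $\beta\ge10/7$.

Our ratio remains slightly above 3. By Corollary 4, a $(1,\beta)$-TSP-approximator with $\beta<5/3$ would bring it below 3. Another possible source of improvement is that our analysis credits each cell only with its latest tour, although earlier tours may have visited points that the latest one misses.

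Finally, the dynamic program of Theorem 1 is polynomial only with an enormous exponent. It would be useful to know whether a comparable trunk can be obtained from a single linear program.

## References

[1] M. Alimi, "Prize-collecting TSP below 3/2," arXiv:2612.37730, 2026.

[2] A. Archer, A. Levin and D. Williamson, "A faster, better approximation algorithm for the minimum latency problem," *SIAM J. Computing*, 37 (2008).

[3] S. Arora and G. Karakostas, "A $2+\varepsilon$ approximation algorithm for the $k$-MST problem," *Mathematical Programming*, 107 (2006).

[4] N. Bansal, J. Batra, M. Farhadi and P. Tetali, "Improved approximations for min sum vertex cover and generalized min sum set cover," *Proc. SODA*, 2021.

[5] A. Blum, P. Chalasani, D. Coppersmith, W. Pulleyblank, P. Raghavan and M. Sudan, "The minimum latency problem," *Proc. STOC*, 1994.

[6] A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson and M. Minkoff, "Approximation algorithms for orienteering and discounted-reward TSP," *SIAM J. Computing*, 37 (2007).

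[7] J. Bourgain, "On Lipschitz embedding of finite metric spaces in Hilbert space," *Israel J. Mathematics*, 52 (1985). See also J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002, Section 15.7.

[8] D. Chakrabarty and C. Swamy, "Facility location with client latencies: linear-programming based techniques for minimum-latency problems," arXiv:1009.2452, 2010.

[9] K. Chaudhuri, B. Godfrey, S. Rao and K. Talwar, "Paths, trees, and minimum latency tours," *Proc. FOCS*, 2003.

[10] M. Goemans and J. Kleinberg, "An improved approximation ratio for the minimum latency problem," *Mathematical Programming*, 82 (1998).

[11] M. Goemans and D. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Computing*, 24 (1995).

[12] H. Li, "Reducing prize-collecting stroll and related routing problems to prize-collecting TSP," arXiv:2606.18157, 2026.

[13] I. Post and C. Swamy, "Linear-programming based approximation algorithms for multi-vehicle minimum latency problems," *Proc. SODA*, 2015.

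[14] R. Sitters, "Polynomial time approximation schemes for the traveling repairman and other minimum latency problems," *Proc. SODA*, 2014.

[15] V. Traub, J. Vygen and R. Zenklusen, "Reducing path TSP to TSP," *SIAM J. Computing*, 51 (2022).
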